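# List Access with Precedence Constraints: Insertions and Deletions without Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online list access with precedence constraints in the paid exchange model, where nodes may be inserted and deleted and an insertion costs the length of the list. A constant competitive ratio is known when the dependencies are transitive, even through absent nodes. We remove this assumption. For a list that starts empty and never holds more than $n$ nodes, we give a deterministic algorithm that is strictly $O(\log^{47}n)$-competitive and takes polynomial time per request. We also show that every algorithm, even a randomized one, has ratio $\Omega(\log n)$. The upper bound comes from a more general result, in which each request may impose a completely new partial order.

## 1 Introduction

In the list access problem of Sleator and Tarjan [1], an online algorithm reorders a linked list so that requested nodes are found near its head. Pacut et al. [2] added precedence constraints, which require some nodes to stay in front of others. Their algorithm, based on the procedure Move-Recursively-Forward, is 4-competitive for accesses.

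Updates are harder. A new node that must follow a set $A$ and precede a set $B$ forces all of $A$ in front of all of $B$, which can take $\Theta(n^2)$ transpositions. Deleting the node lifts the requirement again. Pacut et al. exclude this situation by assuming that the dependencies are transitive even through absent nodes. They note that packet classification rules violate the assumption, and they leave the general case open. There, their analysis gives only the ratio $O(n)$.

We show that the optimal ratio in the general case is polylogarithmic and not constant. The upper bound needs neither randomization nor exponential time.

### 1.1 Preliminaries and Competitive Ratio

An online algorithm ALG is *$c$-competitive* if $\mathrm{ALG}(\sigma)\le c\cdot\mathrm{OPT}(\sigma)+c'$ for every request sequence $\sigma$. Here OPT is an optimal offline algorithm and $c'$ does not depend on $\sigma$. The algorithm is *strictly* $c$-competitive if $c'=0$. For randomized algorithms we use expected cost against an oblivious adversary. We write $z_+=\max\{z,0\}$. All constants hidden in asymptotic notation are absolute.

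### 1.2 Model

**The list and the requests.** The list starts empty, and $n\ge2$ bounds its length. The algorithm need not know $n$. Accessing or deleting the node at position $i$ costs $i$. As in [2], an insertion carries a fee equal to the length of the list, in which we count the new node.

**The precedence constraints.** An inserted node reveals which of the present nodes must precede it and which must follow it. A constraint lasts until one of its two nodes is deleted. We assume only that the constraints among the present nodes are acyclic.

**Node rearrangement.** Transposing two neighbors costs 1 and must respect the constraints. An algorithm may rearrange between requests. It may also rearrange after seeing the constraints of a new node, which it then places at any feasible position.

**Changing constraints on a fixed set.** Most of the work concerns an auxiliary problem on a fixed set $V$ of $n\ge 2$ nodes. Request $t$ consists of an arbitrary strict partial order $\prec_t$ and, optionally, an accessed node $v$. After seeing it, the algorithm chooses a linear extension $\pi_t:V\to\{1,\dots,n\}$ of $\prec_t$. It pays the number of pairs ordered differently by $\pi_{t-1}$ and $\pi_t$, plus $\pi_t(v)$ if $v$ is accessed.

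### 1.3 Our Contributions

**Theorem 1.1.** *In the model above, list access with precedence constraints, insertions and deletions has a deterministic, strictly $O(\log^{47}n)$-competitive algorithm that takes time $n^{O(1)}$ per request.*

**Theorem 1.2.** *Every randomized algorithm for this problem has competitive ratio $\Omega(\log n)$. This holds even if all constraints agree with one total order that is hidden from the algorithm.*

We derive Theorem 1.1 from the following result.

**Theorem 1.3.** *For changing constraints on a fixed set of $n$ nodes, there is a deterministic algorithm DET that takes time $n^{O(1)}$ per request and satisfies $\mathrm{DET}(\sigma)\le O(\log^{47}n)\cdot(\mathrm{OPT}(\sigma)+n^2)$.*

The exponent and the running time are large, and we have not optimized them.

### 1.4 Novelty and Related Work

Without constraints, a deterministic 3.3904-competitive algorithm is known for paid exchanges [3]. Addanki et al. [4] continued the study of lists with constraints and gave better randomized ratios. We know of no published sublinear ratio for updates without transitivity.

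Theorem 1.3 also applies to two neighboring problems (Corollary 3.4).

- In *dynamic minimum linear arrangement* [5], a request is a pair of nodes and costs their distance in the list. An online lower bound of $\Omega(\log n)$ and offline approximations are known [5, 6]. Dallot et al. [7] solve special cases of a learning variant and report $O(n)$ as the best general online bound.
- In *online topological ordering*, constraints are only added. The algorithms of [8, 9] have total displacement $O(n^{5/2})$. We improve this measure, though not their running time.

The main obstacle is that an algorithm which follows its current estimate of OPT's list may move far more than OPT does. Our solution has three parts.

1. A smoothing step halves the movement of any given way of following the estimate, up to an additive term, while keeping all constraints. We apply it repeatedly.
2. The analysis of smoothing would hold in expectation if the estimates formed a martingale. We compute online a small distribution over estimates that serves the same purpose.
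3. A deterministic rounding spreads the fractional positions evenly, and restores the spread by local rebuilding.

Several ideas are borrowed. Kesselheim et al. [10] design online algorithms from the posterior of the offline optimum. Replacing martingale arguments by pathwise ones follows [11, 12], and each of our forecasting steps solves an expected variational inequality [13] by online gradient ascent [14]. Spreading metrics on time-indexed copies of the nodes were used offline in [6]. We use Bourgain's embedding [15, 16], and our telescoping over scales resembles $\ell_1$ oblivious routing [17]. The rounding is a dynamic counterpart of bandwidth approximation [18]. It uses ball growing [19] and rebuilds in the style of list labeling [20].

### 1.5 A Practical Motivation

In a packet classifier, two overlapping rules must be tested in priority order. Overlap is not transitive. A broad new rule can overlap two unrelated groups of rules and force one group ahead of the other [2]. Temporary firewall rules therefore create exactly the kind of changing constraints studied here.

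## 2 Fractional Algorithm

In this section and the next, the node set $V$ is fixed. We first consider an *epoch* of at most $T$ requests. A *point* is a pair $a^t=(a,t)$ with $a\in V$ and $0\le t\le T$. Let
$$M=n(T+1),\qquad L=\lceil\log_2 2M\rceil,\qquad J=\lceil\log_2 n\rceil .$$
"Polynomial" means polynomial in $M$. We will choose $T=O(n^3)$.

**Forecasts.** A *forecast* $\omega=(m,D)$ consists of positions $m(p)\in[1,n]$ and a pseudometric $D$ on the points, subject to:

- **(F1)** $|m(p)-m(q)|\le D(p,q)\le\min\{n,\,m(p)+m(q)\}$ for all $p,q$.
- **(F2)** $\sum_{b\in V}(r-D(a^s,b^s))_+\le r^2$ for all $a,s$ and $r\in\{1,\dots,n\}$.
- **(F3)** $\sum_{a}\sum_{s=1}^T D(a^{s-1},a^s)\le2n^2$.

Let $\mathcal K_t$ be the set of forecasts that also satisfy:

- **(F4)** $D(a^s,b^s)=m(b^s)-m(a^s)$ whenever $s\le t$ and $a\prec_s b$.
- **(F5)** The sum of $m(v^s)$ over all accesses $(v,s)$ with $s\le t$ is at most $n^2$.

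The sets $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ are polytopes. With auxiliary variables for (F2), they have descriptions of polynomial size. Taking $r=1$ in (F2) gives $D(a^s,b^s)\ge1$ for $a\ne b$.

Suppose that permutations $y_1,\dots,y_t$ serve the first $t$ requests at cost at most $n^2$, not counting the move to $y_1$. Then $\mathcal K_t\neq\emptyset$. Indeed, put $y_0=y_1$ and $y_s=y_t$ for $s>t$, and take $m(a^s)=y_s(a)$ and $D(p,q)=|m(p)-m(q)|$.

**Theorem 2.1.** *For some $\gamma=\Theta(1/L)$ with $\gamma\le1$, there is a deterministic polynomial-time algorithm that does the following. At each time $t\ge0$ with $\mathcal K_t\ne\emptyset$, it extends a pseudometric $d$ and a real function $x$ to the points $a^t$, keeping all earlier values. If request $t$ has an access, it also outputs a number $\alpha_t\ge1$. These satisfy:*

- *(a) The function $x$ is 1-Lipschitz for $d$, and $|\{b:d(a^t,b^t)\le r\}|\le10r$ for all $a$ and $r\ge1$.*
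- *(b) If $a\prec_t b$, then $x(b^t)-x(a^t)\ge\gamma\, d(a^t,b^t)+1/4$.*
- *(c) If $v$ is accessed at time $t$, then $x(v^t)-x(b^t)+\gamma\, d(v^t,b^t)\le2\alpha_t$ for all $b$.*
- *(d) $\sum_{s\le t}\sum_a d(a^{s-1},a^s)+\sum_{s\le t}\alpha_s=O(L^{10}n^2)$.*

### 2.1 Analysis Overview

A *history* is a sequence $\omega_0,\dots,\omega_t$ with $\omega_s=(m_s,D_s)\in\mathcal K_s$. We first show how to follow an arbitrary history, with a cost bound that contains an error term. In Section 2.4 we choose histories for which this term is small on average.

**Bets.** A *bet* is a quantity
$$B_t=\sum_{s=1}^t\langle\beta_{s-1},\,\omega_s-\omega_{s-1}\rangle .$$
Each vector $\beta_s$ must have polynomially bounded entries, computable in polynomial time to any inverse-polynomial accuracy from $\omega_0,\dots,\omega_s$ and the first $s$ requests.

We write $X\preceq Y$ if there is one bet such that $X_t\le Y_t+B_t$ for all histories and all $t$. Such inequalities can be chained. Polynomially many of them can be added, with nonnegative polynomially bounded multipliers. Below, sums over time run from 1 to the current time.

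For example, let $\delta_a(s)=D_s(a^{s-1},a^s)$. Then
$$\sum_{s\le t}\delta_a(s)=\sum_{s\le t}D_t(a^{s-1},a^s)-\sum_{u\le t}\sum_{s<u}(D_u-D_{u-1})(a^{s-1},a^s),$$
and the last term is a bet. The same identity holds for access costs. By (F3) and (F5),
$$\sum_{a,t}\delta_a(t)\preceq2n^2,\qquad \sum_{\text{accesses }(v,t)}m_t(v^t)\preceq n^2. \tag{1}$$

**Coordinates.** For a set $S$ of points, let $f_S(p)=\min_{c\in S}D(p,c)$, and let $f_\emptyset=n$. We need Bourgain's embedding with a small family of sets that works for all forecasts at once.

**Lemma 2.2.** *In polynomial time one can construct a family $\mathcal F$, consisting of $m$ and functions $f_S$, with positive weights $w_f$ such that $w_m=1$ and $\Lambda:=\sum_f w_f=\Theta(L)$, and such that every forecast satisfies*
$$D(p,q)\le\sum_f w_f|f(p)-f(q)|\le\Lambda D(p,q).$$

*Proof.* For $i=1,\dots,L$, let $S_i$ contain each point with probability $2^{-i-2}$, pairwise independently. A sample space of polynomial size suffices. Give each outcome a weight equal to 48 times its probability. The upper bound holds because every $f$ is 1-Lipschitz for $D$.

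For the lower bound, put $r_0=0$. Let $r_i$ be the least radius at which the closed balls around $p$ and $q$ both have at least $2^i$ points, capped at $D(p,q)/3$. Since $2^L>M$, we have $r_L=D(p,q)/3$.

Suppose that $r_i>r_{i-1}$. One of the open balls of radius $r_i$, say the ball $Y$ around $p$, has fewer than $2^i$ points. The closed ball of radius $r_{i-1}$ around $q$ contains a set $X$ of $2^{i-1}$ points, disjoint from $Y$. By pairwise independence and a union bound, $S_i\cap(X\cup Y)$ is a single point of $X$ with probability at least $\frac18(1-\frac38)>\frac1{16}$. In that case $f_{S_i}(p)-f_{S_i}(q)\ge r_i-r_{i-1}$. Summing over $i$ proves the claim. ∎

We equip $\mathbb R^{\mathcal F}$ with the norm $\|z\|=\sum_f w_f|z_f|$. Let $f_t$ denote $f$ under the forecast $\omega_t$, and let $F_a(t)=(f_t(a^t))_{f\in\mathcal F}$.

**Fluctuations.** Fix $f\in\mathcal F$. The value $f(p)$ is a minimum of affine functions of $\omega$. Choose one that attains the minimum at $\omega_{t-1}$, and let $\xi_t(p)$ be its increment from $\omega_{t-1}$ to $\omega_t$. Then $f_t(p)-f_{t-1}(p)\le\xi_t(p)$. Moreover, $\xi_t(p)$ is linear in $\omega_t-\omega_{t-1}$, with coefficients known at time $t-1$.

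Put $\xi_a(t)=\xi_t(a^{t-1})$, and define $e_a(t)$ by
$$f_t(a^t)-f_{t-1}(a^{t-1})=\xi_a(t)+e_a(t).$$
We have $e_a\le\delta_a$, and hence $|e_a|\le2\delta_a-e_a$. Since $0\le f\le n$, telescoping gives $-\sum_te_a(t)\preceq n$. With (1), we obtain
$$\sum_{a,t}|e_a(t)|\preceq5n^2. \tag{2}$$

**The function $\psi$.** Let $\psi(z)=z^2/2$ for $|z|\le1$, and $\psi(z)=|z|-1/2$ otherwise. This function is even, convex, 1-Lipschitz and at most $z^2/2$. For $c\ge1$ it satisfies the elementary inequalities
$$\psi(cz)\le c^2\psi(z),\qquad \psi(z)\le2(e^z-1-z),\qquad \psi(z+z')\le\psi(z)+\psi'(z)z'+4\psi(z'). \tag{3}$$
The first one and convexity give $\psi(z_1+\dots+z_k)\le k\sum_i\psi(z_i)$.

### 2.2 Bounding the Local Fluctuations

The next lemma says that nodes which are close in the forecast fluctuate almost together.

**Lemma 2.3.** *Fix $f\in\mathcal F$ and a polynomially bounded $R\ge1$. There are numbers $q_a(t)\ge0$ such that*
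$$\psi\Big(\frac{\xi_a(t)-\xi_b(t)}R\Big)\le q_a(t)+q_b(t)\quad\text{whenever } D_{t-1}(a^{t-1},b^{t-1})\le R,$$
*and $R\sum_{a,t}q_a(t)\preceq O(L^3)(nRL+n^2)$.*

*Proof.* Fix a node $a$ and $\lambda\in\{0,1/L\}$. For each point $c$, define
$$X_t(c)=\frac{-D_t(a^t,c)+\lambda\,(f_t(a^t)-f_t(c))}R,$$
$$Y_t(c)=\frac{-(D_t-D_{t-1})(a^{t-1},c)+\lambda\,(\xi_a(t)-\xi_t(c))}R .$$
With $g_t=(\delta_a(t)+|e_a(t)|)/R$, we have $X_t(c)-X_{t-1}(c)\ge Y_t(c)-g_t$.

Let $H_t=\ln\sum_ce^{X_t(c)}$. Since $X_t\le0$ and $X_t(a^t)=0$, we have $0\le H_t\le L$. Let $\mu_t$ be the probability distribution proportional to $e^{X_{t-1}}$. Put
$$\bar Y_t=\sum_c\mu_t(c)Y_t(c),\qquad \Gamma_t=\ln\sum_c\mu_t(c)e^{Y_t(c)},$$
$$u_t=\Gamma_t-\bar Y_t,\qquad u'_t=H_t-H_{t-1}+g_t-\Gamma_t .$$
Both $u_t$ and $u'_t$ are nonnegative, and
$$H_t-H_{t-1}=\bar Y_t+u_t+u'_t-g_t .$$
The sums $\sum_t\bar Y_t$ and $\sum_tH_{t-1}\bar Y_t$ are bets. Telescoping $H_t$ gives $\sum_t(u_t+u'_t)\preceq L+\sum_tg_t$. Telescoping $H_t^2$ gives
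$$\tfrac12\sum_t(H_t-H_{t-1})^2\le\tfrac12L^2-\sum_tH_{t-1}(H_t-H_{t-1})\preceq\tfrac12L^2+L\sum_tg_t .$$
By (3), $\sum_c\mu_t(c)\psi(Y_t(c)-\Gamma_t)\le2u_t$. Also, $\psi(\Gamma_t)\le\frac12(H_t-H_{t-1})^2+u'_t+g_t$. Combining these bounds,
$$\sum_t\sum_c\mu_t(c)\psi(Y_t(c))\preceq O(L)\Big(L+\sum_tg_t\Big). \tag{4}$$

We now mark $a$ and $\lambda$ by superscripts and omit $t$. Suppose that $D_{t-1}(a^{t-1},b^{t-1})\le R$. Let $N$ be the set of points within $D_{t-1}$-distance $2RL$ of $a^{t-1}$. Then $\mu^{a,0}(N)\ge1-Me^{-2L}\ge1/2$. At time $t-1$, the exponents satisfy:

- $|X^{a,1/L}-X^{a,0}|\le2$ on $N$;
- $X^{a,1/L}\le-L$ outside $N$;
- $|X^{b,\lambda}-X^{a,\lambda}|\le2$ everywhere.

All normalizing sums are at least 1. Hence, on $N$, each of the four distributions $\mu^{a,\lambda},\mu^{b,\lambda}$ is at least a constant times $\mu^{a,0}$.

For every $c$,
$$\frac{\xi_a-\xi_b}{LR}=Y^{a,1/L}(c)-Y^{a,0}(c)-Y^{b,1/L}(c)+Y^{b,0}(c).$$
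Apply $\psi$ and average over $N$ with weights $\mu^{a,0}$. This proves the first claim with
$$q_a=CL^2\sum_\lambda\sum_c\mu^{a,\lambda}(c)\,\psi(Y^{a,\lambda}(c))$$
for a suitable constant $C$. The second claim follows from (4), (1) and (2). ∎

### 2.3 Bounding the Movement

A *tracker* computes from the history vectors $G_a(t)=F_a(t)+Z_a(t)$ such that
$$\|Z_a(t)-Z_b(t)\|\le \tfrac12D_t(a^t,b^t)\quad\text{for all }a,b,t .$$
By Lemma 2.2, every tracker satisfies
$$\tfrac12D_t(a^t,b^t)\le\|G_a(t)-G_b(t)\|\le2\Lambda D_t(a^t,b^t). \tag{5}$$
Its *movement* is $\operatorname{mov}(G)=\sum_{a,t}\|G_a(t)-G_a(t-1)\|$.

**Lemma 2.4.** *From any tracker $G$ one can construct, with polynomial additional time, a tracker $G'$ with $\operatorname{mov}(G')\preceq\frac12\operatorname{mov}(G)+O(L^{10}n^2)$.*

The old tracker groups nearby nodes at every scale, and each group absorbs its fluctuations in a small buffer. Lemma 2.3 bounds the overflow of the buffers. Because the buffers are small, changes of the groups cost only a fraction of $\operatorname{mov}(G)$.

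*Proof.* **Labels.** For $0\le j\le J+1$, we give node $a$ a probability distribution $P^j_a(t)$ on *labels*. At level 0, its only label is $a$. At level $J+1$, all nodes have the same single label. For $1\le j\le J$, the labels are the points $b^s$ with $s\le t$. The label $b^s$ has weight
$$\Big((1+z/L)^{-L}-\frac1{2M}\Big)_+,\qquad\text{where } z=2^{-j}\|G_a(t)-G_b(s)\| .$$
We normalize by the total weight $W$, which lies in $[1/2,M]$. We claim:

- **(P1)** $\|P^j_a(t)-P^j_b(t)\|_1=O(2^{-j}\|G_a(t)-G_b(t)\|)$.
- **(P2)** If $P_a^j(t)$ and $P_b^j(t)$ have intersecting supports, then $D_t(a^t,b^t)\le4L2^j$.
- **(P3)** $2^j\sum_{a,t}\|P^j_a(t)-P^j_a(t-1)\|_1=O(\operatorname{mov}(G)+nL2^j)$.

For levels 0 and $J+1$, these follow from (5) and from $1\le D_t(a^t,b^t)\le n$ for $a\ne b$. For the other levels, a positive weight requires $z<L$, so (5) gives (P2).

The logarithm of $(1+z/L)^{-L}$ is 1-Lipschitz for $z\ge0$. Suppose that we displace $G_a$ by $y2^j$, with $y\le1$, and keep the labels fixed. The weight vector changes by at most $(e^y-1)(W+\frac12)\le4yW$ in $\ell_1$. Hence the distribution changes by at most $8y$, which gives (P1).

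For (P3), let $y2^j$ be the displacement of $G_a$ in one time step, and let $\Delta$ be the change of $\ln W$.

- If $y\le1/8$, first displace $G_a$. This changes the distribution by at most $8y$ and lowers $\ln W$ by at most $8y$. Then add the new labels. This changes the distribution by at most twice the increase of $\ln W$ that it causes.
- If $y>1/8$, the distribution changes by at most $2\le16y$. Also, $2W_{\rm new}\ge W_{\rm new}+\frac12\ge e^{-y}W_{\rm old}$, so $\Delta\ge-7y$.

In both cases the change is at most $2\Delta+30y$. Summing over time gives (P3).

**Buffers.** We construct each coordinate $f$ of $G'$ separately. Let $\varepsilon=c_0/L^3$ for a small constant $c_0$. A *buffer* is a triple $k=(j,c,c')$, where $0\le j\le J$, $c$ is a level-$j$ label, and $c'$ is a level-$(j+1)$ label. It has capacity $h_k=\varepsilon2^j$ and content $\zeta_k\in[-h_k,h_k]$, initially 0. The share of node $a$ in this buffer is
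$$\rho_{ak}(t)=P^j_a(t)(c)\cdot P^{j+1}_a(t)(c').$$

At time $t$, let $\bar\xi^j(c)$ be the mean of the values $\xi_a(t)$ with weights $P^j_a(t-1)(c)$, or 0 if all these weights vanish. At level $J+1$ this is the ordinary mean, which we denote by $\bar\xi(t)$. Put $\eta_k=\bar\xi^j(c)-\bar\xi^{j+1}(c')$. Telescoping over the levels gives
$$\sum_k\rho_{ak}(t-1)\eta_k=\xi_a(t)-\bar\xi(t). \tag{6}$$

Let $\zeta_k(t)$ be the point of $[-h_k,h_k]$ nearest to $\zeta_k(t-1)-\eta_k$. The *overflow* is $o_k=\zeta_k(t)-\zeta_k(t-1)+\eta_k$. We define coordinate $f$ of $Z'_a(t)$ as
$$\sum_k\rho_{ak}(t)\zeta_k(t)-\sum_{s\le t}\bar\xi(s),$$
and put $G'=F+Z'$.

By (P1) and (5), each coordinate of $Z'_a-Z'_b$ has absolute value $O(\varepsilon L^2)D_t(a^t,b^t)$. For small $c_0$, this gives $\|Z'_a-Z'_b\|\le\frac14D_t(a^t,b^t)$. Thus $G'$ is a tracker, with room to spare.

**Movement.** By (6), coordinate $f$ of $G'_a$ changes at time $t$ by
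$$e_a(t)+\sum_k\rho_{ak}(t-1)\,o_k+\sum_k\big(\rho_{ak}(t)-\rho_{ak}(t-1)\big)\zeta_k(t). \tag{7}$$
The first terms are bounded by (2). By (P3), the absolute values of the third terms sum to at most
$$E:=\sum_{a,t,k}h_k|\rho_{ak}(t)-\rho_{ak}(t-1)|=O(\varepsilon L)(\operatorname{mov}(G)+n^2).$$

For the second terms, we use the potential $\Phi(t)=\sum_{a,k}\rho_{ak}(t)\,h_k\,\psi(\zeta_k(t)/h_k)$. It is nonnegative and starts at 0. For one buffer, write $\zeta=\zeta_k(t-1)$ and $h=h_k$. By the definition of $\psi$ and by (3),
$$|o_k|+h\psi\Big(\frac{\zeta_k(t)}h\Big)=h\psi\Big(\frac{\zeta-\eta_k}h\Big)\le h\psi\Big(\frac\zeta h\Big)-\frac\zeta h\,\eta_k+4h\psi\Big(\frac{\eta_k}h\Big).$$
Multiply by $\rho_{ak}(t-1)$ and sum. The terms linear in $\eta_k$ form a bet, and the changes of shares raise $\Phi$ by at most $E$ in total. Therefore
$$\sum_{a,t,k}\rho_{ak}(t-1)|o_k|\preceq E+4\sum_{a,t,k}\rho_{ak}(t-1)\,h_k\,\psi(\eta_k/h_k). \tag{8}$$

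Consider the buffers of one level $j$, and apply Lemma 2.3 with $R=8L2^j$. For $i\in\{j,j+1\}$, convexity and (P2) give
$$\sum_{a,c}P^i_a(t-1)(c)\;\psi\Big(\frac{\xi_a(t)-\bar\xi^i(c)}R\Big)\le2\sum_aq_a(t).$$
Since $\eta_k=(\xi_a-\bar\xi^{j+1}(c'))-(\xi_a-\bar\xi^j(c))$, the buffers of this level satisfy
$$\sum_{a,k}\rho_{ak}(t-1)\psi(\eta_k/R)\le8\sum_aq_a(t).$$
By (3), $h_k\psi(\eta_k/h_k)\le(8L/\varepsilon)R\,\psi(\eta_k/R)$. Summing over the levels, the last term of (8) is $\preceq O(L^6n^2/\varepsilon)$.

Finally, we sum (7) over the coordinates with their weights:
$$\operatorname{mov}(G')\preceq O(\varepsilon L^2)\operatorname{mov}(G)+O(L^7n^2/\varepsilon).$$
The choice of $\varepsilon$ proves the lemma. ∎

The vectors $F$ themselves form a tracker with polynomially bounded movement. We apply Lemma 2.4 to it $O(L)$ times and add (1). This yields a tracker $G$ and an explicit bet $B$ such that, for every history up to any time $t$,
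$$\operatorname{mov}(G)+\sum_{\text{accesses }(v,s)}m_s(v^s)\le O(L^{10}n^2)+B_t. \tag{9}$$

### 2.4 Choosing the Forecasts

It remains to prevent the single bet $B$ from winning. We use the following guarantee for online gradient ascent [14]. Let $\mathcal K$ be a compact convex set of diameter at most $\Delta$. Let $b_1,\dots,b_I$ be vectors of Euclidean norm at most $U$, where $b_i$ may depend on $\omega^i$. Start at any $\omega^1\in\mathcal K$, and let $\omega^{i+1}$ be the Euclidean projection of $\omega^i+\frac{\Delta}{U\sqrt I}b_i$ onto $\mathcal K$. Then
$$\frac1I\sum_{i=1}^I\langle b_i,\omega-\omega^i\rangle\le\frac{\Delta U}{\sqrt I}\quad\text{for all }\omega\in\mathcal K. \tag{10}$$

*Proof of Theorem 2.1.* We maintain an explicitly listed distribution $\nu_t$ on histories. Nothing is sampled from it. With $\beta_t$ denoting the vectors of the bet $B$, the invariant is
$$\mathbb E_{\nu_t}B_t\le\frac tT,\qquad \mathbb E_{\nu_t}\langle\beta_t,\omega-\omega_t\rangle\le\frac1T\quad\text{for all }\omega\in\mathcal K_t. \tag{11}$$

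**Extension.** Let $\nu_{-1}$ be supported on the empty history. For $\omega\in\mathcal K_t$, let $b(\omega)$ be the expectation of $\beta_t$ when $\omega$ is appended to a history from $\nu_{t-1}$. Run gradient ascent on $\mathcal K_t$ with $b_i=b(\omega^i)$. Append a uniformly chosen iterate to an independent history from $\nu_{t-1}$.

For a large enough polynomial $I$, (10) gives the second part of (11). All iterates lie in $\mathcal K_{t-1}$ when $t\ge1$. Hence the previous invariant gives $\mathbb E(B_t-B_{t-1})\le1/T$, which proves the first part.

**Pruning.** We reduce the support while preserving the expectations of $B_t$, $\beta_t$ and $\langle\beta_t,\omega_t\rangle$. We also preserve, for all $a,b$ and $s,u\le t$, the expectations of
$$\|G_a(s)-G_b(u)\|,\qquad (G_a(s))_m,\qquad m_s(a^s).$$
These are $O(M^2)$ linear conditions on the probabilities. A basic feasible solution therefore has support of size $O(M^2)$. We take it as $\nu_t$.

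**Output.** Define
$$d(a^s,b^u)=\mathbb E\|G_a(s)-G_b(u)\|,\qquad x(a^s)=\mathbb E\,(G_a(s))_m,\qquad \gamma=\frac1{8\Lambda}.$$
If $v$ is accessed at time $t$, let $\alpha_t=\mathbb E\,m_t(v^t)$. Later extensions and prunings keep all these values. The function $x$ is 1-Lipschitz because $w_m=1$. Property (d) follows from (9) and (11).

Write $\bar D=\mathbb E D_t(a^t,b^t)$. By (5),
$$\bar D/2\le d(a^t,b^t)\quad\text{and}\quad\gamma\, d(a^t,b^t)\le\bar D/4 .$$
By the tracker condition, $x(a^t)-x(b^t)$ is within $\bar D/2$ of $\mathbb E[m_t(a^t)-m_t(b^t)]$. Now (b) follows from (F4) and $\bar D\ge1$. Property (c) follows from $D(p,q)\le m(p)+m(q)$.

By convexity, the averages $\bar D$ satisfy (F2). If $d(a^t,b^t)\le r$, then $\bar D\le2r$. So (F2) with radius $\lceil4r\rceil$ bounds the number of such $b$ by $2\lceil4r\rceil\le10r$. If that radius exceeds $n$, the bound is trivial. This proves (a).

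**Precision.** The construction in Lemma 2.4 uses only rational operations. After each application, we round its output to a fixed grid of inverse-polynomial spacing. The slack between $\frac14$ and $\frac12$ preserves the tracker condition, and the movement grows by at most 1. We round $\beta_t$ and $b_i$ in the same way. This adds at most 1 to (9) and at most $1/(2T)$ to (10), which a larger $I$ absorbs.

Projections are convex quadratic programs, and pruning is linear programming. Each projection adds polynomially many bits to the iterate, and each extension and pruning adds polynomially many bits to the probabilities. Hence the algorithm runs in polynomial time. ∎

## 3 Deterministic Algorithm

Sorting by $x$ respects the constraints. However, many nodes may have almost the same value of $x$, and then a small movement can cause many transpositions. We therefore perturb $x$ into *keys* that are evenly spread.

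Let $\theta=\Theta(\gamma/J)$, with a sufficiently small constant factor and with $1/\theta$ an integer. Put $\kappa=L/\theta^8=O(L^{17})$.

**Stages and windows.** Stage $j\in\{0,\dots,J-1\}$ has amplitude $A_j=2^{J-j}$ and width $\ell_j=A_j/\theta$. We also put $A_J=1$. We omit $j$ when the stage is clear. For each integer $i$, the stage has a *window* with:

- the *range* $[(i-2)\ell,(i+2)\ell]$;
- the *cutoff* $\chi_i(s)=\min\{1,(4-6|s/\ell-i|)_+\}$;
- a *field* $W_i$, which maps points to $[0,1]$ and is $(1/\ell)$-Lipschitz for $d$.

At every $s$, at most two cutoffs are nonzero and at least one equals 1. Let $\tau(s)=2\operatorname{dist}(s,\mathbb Z)$. For a point $z$, define
$$p_0(z)=x(z),\qquad p_{j+1}(z)=p_j(z)+A_j\,\tau\Big(\sum_i\chi_i(p_j(z))\,W_i(z)\Big).$$
The key of node $a$ at time $t$ is $p_J(a^t)$.

If $p_j$ is 2-Lipschitz, then the term added at stage $j$ is $O(\theta)$-Lipschitz. By induction and the choice of $\theta$,
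$$p_j-x\ \text{ is $\gamma$-Lipschitz for every } j. \tag{12}$$

**Tests.** Fix a stage. For each integer $k$, let $\Theta_k$ be the trapezoid function that equals 1 on $[k\theta A,\;k\theta A+A/2+\theta A]$ and falls linearly to 0 over a distance $\theta A$ on each side. Every interval of length $A/2$ lies in the plateau of some $\Theta_k$.

The *zone* of test $k$ is $\operatorname{supp}\Theta_k-[0,A]$, an interval of length at most $2A$. We assign the test to windows $i$ and $i+1$, where $i=\lfloor k\theta A/\ell\rfloor$. Both ranges contain the zone, and all other cutoffs vanish on it. Each window receives $O(\theta^{-2})$ tests. Define
$$\varphi_k(s,u,u')=\Theta_k\big(s+A\,\tau(\chi_i(s)u+\chi_{i+1}(s)u')\big).$$
This function vanishes for $s$ outside the zone. It is $O(1/\theta)$-Lipschitz in each of $s/A$, $u$ and $u'$. At time $t$, put
$$S_k(W,W)=\sum_a\varphi_k\big(p_j(a^t),W_i(a^t),W_{i+1}(a^t)\big)=\sum_a\Theta_k(p_{j+1}(a^t)).$$
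Let $\mathcal U=\{0,\theta^2,2\theta^2,\dots,1-\theta^2\}$. A star in place of $W$ means that the corresponding argument of $\varphi_k$ is averaged over $\mathcal U$. The test gives each of its windows two *errors*:

| window | first error | second error |
|---|---|---|
| $i$ | $S_k(W,W)-S_k(\ast,W)$ | $S_k(W,\ast)-S_k(\ast,\ast)$ |
| $i+1$ | $S_k(W,W)-S_k(W,\ast)$ | $S_k(\ast,W)-S_k(\ast,\ast)$ |

The second error of a window does not involve the field of the other window.

**Rebuilding a window.** Let $X$ be the set of current points $a^t$ with $p_j(a^t)$ in the range of the window.

1. While $X$ is nonempty, pick $z\in X$ and let $X_r=\{z'\in X:d(z,z')\le r\ell\}$. Take the least integer $r\ge0$ with $|X_{r+1}|\le(1+\theta^2)|X_r|$. Make $X_r$ a *cluster*, discard $X_{r+1}\setminus X_r$, and remove $X_{r+1}$ from $X$.
2. Give the clusters values in $\mathcal U$, one cluster at a time. Using this value as the field on the cluster determines the cluster's contribution to the vector of all errors of the window. Choose the value that minimizes the Euclidean norm of the sum of the contributions so far.
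3. Set the field to $W(z)=\min\{1,\min_c(u(c)+d(z,c)/\ell)\}$, where $c$ ranges over the clustered points and $u(c)$ is the value of the cluster of $c$.

Distinct clusters are more than $\ell$ apart, so $W(c)=u(c)$ for clustered points. The formula also defines $W$ on future points.

**Updating the keys.** Every window has a counter, which a rebuild resets to 0. At time 0 we build all windows, stage by stage. At time $t\ge1$ we do the following.

1. For each node $a$ and stage $j$, add $d(a^{t-1},a^t)$ to the counter of every stage-$j$ window whose range contains $p_j(a^{t-1})$ or $p_j(a^t)$. Use the old fields here.
2. Process the stages in increasing order. At stage $j$, rebuild, one at a time, every window whose counter exceeds $A_j^2$, and every window whose range meets the range of an earlier-stage window rebuilt at time $t$.

All but polynomially many windows have the constant field 1 and counter 0, and need not be stored.

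**Algorithm DET.** The algorithm skips a request that has no access and is satisfied by its current permutation. It appends any other request to the current epoch. If this makes $\mathcal K_t$ empty, it starts a new epoch with that request instead. Note that $\mathcal K_1$ is never empty.

DET then runs the algorithm of Theorem 2.1 and updates the keys. Each node has a *stored key*, initialized at time 0 of the epoch. The stored key is reset to the true key whenever the two differ by at least $1/10$. DET sorts the nodes by their stored keys, breaking ties in a fixed order.

### 3.1 Bounding the Density and Movement of Keys

We first observe that rebuilding has only local effects.

**Lemma 3.1.** *Suppose that the rebuilds at time $t$ change $p_j(z)$. Then some window of a stage $j'<j$ was rebuilt at time $t$, and its range contains both the old and the new value. The two values differ by at most $2A_{j'}$.*

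*Proof.* Let $j'$ be the first stage for which $p_{j'+1}(z)$ changes. The unchanged value $p_{j'}(z)$ lies in the support of the cutoff of a rebuilt window. Both values of $p_j(z)$ lie in $p_{j'}(z)+[0,2A_{j'}]$, which is contained in the range of that window. ∎

**Lemma 3.2.** *After every update, each closed interval of length 1 contains at most $2\kappa$ keys.*

*Proof.* Let $\kappa_j=(1+C\theta)^j\kappa$ for a sufficiently large constant $C$. The choice of $\theta$ ensures $\kappa_j\le2\kappa$. We show, by induction on $j$, that at all times every closed interval of length $A_j$ contains at most $\kappa_jA_j$ of the values $p_j(a^t)$. For $j=0$ this holds because $A_0\ge n$. Assume that it holds for $j$.

*Errors just after a rebuild.* By the induction hypothesis, the set $X$ initially has $O(\kappa A/\theta)$ points. At most a $\theta^2$ fraction of them are discarded, and these contribute $O(\theta\kappa A)$ to each error. Ball growing stops at some $r\le L/\theta^2$. By Theorem 2.1(a), each cluster therefore has $O(LA/\theta^3)$ points.

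The contribution of a cluster $Q$ is a vector with $O(\theta^{-2})$ entries, each of absolute value at most $|Q|$. Its average over the values in $\mathcal U$ is zero. So the greedy choice raises the squared norm of the sum by $O(|Q|^2/\theta^2)$. The final squared norm is
$$O\Big(\frac1{\theta^2}\cdot\frac{\kappa A}\theta\cdot\frac{LA}{\theta^3}\Big)=O(\theta^2\kappa^2A^2).$$
Thus every error of the window has absolute value $O(\theta\kappa A)$.

*Errors at later times.* Fix a test $k$. The difference $S_k(W,W)-S_k(\ast,\ast)$ is the first error of its more recently rebuilt window plus the second error of its other window. For each of these two errors, the stage-$j$ fields it involves have not changed since its own window was last rebuilt.

Rebuilds at earlier stages have not changed any summand of the error since then. Otherwise, by Lemma 3.1, the window would have been rebuilt again. Each summand is an $O(1/(\theta A))$-Lipschitz function of the point, and it vanishes when $p_j$ is outside the range of the window. The counter is at most $A^2$. So the movement of the nodes has changed the error by $O(A/\theta)$, which is $O(\theta\kappa A)$. We conclude that
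$$S_k(W,W)\le S_k(\ast,\ast)+O(\theta\kappa A).$$

*The averaged sum.* At each $s$ in the zone, one of the two cutoffs equals 1. If $u$ is uniform on $[0,1]$, then $\tau(u+c)$ is uniform on $[0,1]$ for every $c$. Replacing the average over $\mathcal U$ by an integral changes $\varphi_k$ by $O(\theta)$. The zone holds $O(\kappa A)$ of the values $p_j(a^t)$. Hence
$$S_k(\ast,\ast)\le\sum_a\int_0^1\Theta_k(p_j(a^t)+Au)\,du+O(\theta\kappa A).$$
By the induction hypothesis, the sum on the right equals
$$\frac1A\int\Theta_k(s)\,\big|\{a:p_j(a^t)\in[s-A,s]\}\big|\,ds\le\kappa_j\,(A/2+2\theta A).$$
Therefore $S_k(W,W)\le(1+C\theta)\kappa_jA/2$. This proves the claim for $j+1$. ∎

**Lemma 3.3.** *The total movement of the keys in an epoch is $O(\kappa J/\theta)\sum_{a,t}d(a^{t-1},a^t)$.*

*Proof.* With the fields fixed, (12) shows that the key of $a$ moves by at most $2d(a^{t-1},a^t)$. By Lemmas 3.1 and 3.2, we can charge the remaining movement to rebuilds, at $O(\kappa A_j^2/\theta)$ for each rebuilt window of stage $j$.

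Every rebuilt window is linked to one whose counter exceeded its limit, by a chain of intersecting ranges with strictly decreasing stages. If that window has stage $j_0$, the chain stays within distance $O(\ell_{j_0})$ of it. It thus accounts for $O(2^{j-j_0})$ rebuilds at each stage $j\ge j_0$. Their total charge is $O(\kappa A_{j_0}^2/\theta)$, and the counter that was reset exceeded $A_{j_0}^2$. Finally, each movement $d(a^{t-1},a^t)$ is added to only $O(J)$ counters. ∎

### 3.2 Bounding the Competitive Ratio

*Proof of Theorem 1.3.* **Feasibility.** If $a\prec_tb$, then by (12) and Theorem 2.1(b), the key of $b$ exceeds the key of $a$ by at least $1/4$. The stored keys are in the same order.

**Accesses.** By (12) and Theorem 2.1(c), the key of an accessed node exceeds the smallest key by at most $2\alpha_t$. By Lemma 3.2, its position is $O(\kappa\alpha_t)$.

**Rearrangements.** In one step, each node spans an interval between its old and new stored keys. If two nodes change order, their intervals intersect. Charge the pair to the node with the longer interval, of length $y\ge1/10$. The old stored key of the other node is within $2y$ of this node's old stored key. By Lemma 3.2, the node is charged $O(\kappa y)$ times.

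In total, the stored keys move no more than the true keys. The first rearrangement of an epoch costs at most $n^2$. By Lemma 3.3 and Theorem 2.1(d), an epoch therefore costs
$$O(\kappa^2J/\theta)\cdot O(L^{10}n^2)=O(L^{47}n^2).$$

**Epochs.** Choose $T=C'n^3$, with the constant $C'$ so large that $T$ exceeds this bound for all $n\ge2$. Every request that is not skipped costs DET at least 1. Hence no epoch reaches $T$ requests, and $L=O(\log n)$.

An epoch ends only when $\mathcal K_t$ becomes empty. OPT then pays more than $n^2$ over that epoch together with the first request of the next one. Each payment of OPT is counted at most twice. So there are at most $1+2\,\mathrm{OPT}(\sigma)/n^2$ epochs, and the theorem follows. ∎

**Corollary 3.4.** *There are deterministic polynomial-time online algorithms that*

1. *maintain a topological order of an $n$-node acyclic graph under edge insertions, using $O(n^2\log^{47}n)$ adjacent transpositions in total;*
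2. *serve dynamic minimum linear arrangement at cost $O(\log^{47}n)(\mathrm{OPT}+n^2)$.*

*Proof.* For the first claim, request the current partial order after each insertion. OPT can move to the final order at once, at cost at most $n^2$.

For the second claim, replace a requested pair $\{a,b\}$ by the request $a\prec b$ followed by the request $b\prec a$. DET must reverse the pair, so it performs at least as many transpositions as the initial distance of the pair. An offline algorithm can serve both requests and return to its arrangement at twice its own distance between $a$ and $b$. ∎

## 4 Handling Insertions and Deletions

We now return to a list whose set of nodes changes. The insertion fees pay for the additive term in Theorem 1.3.

*Proof of Theorem 1.1.* Call insertions and deletions *updates*. A *phase* that begins with $k$ nodes lasts until $\lfloor k/2\rfloor+1$ updates have been served. In this phase we run a fresh copy of DET on $N=2k+2$ slots. The present nodes occupy $k$ slots, in their current order. Each inserted node takes an unused slot.

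For each list request, we give DET the partial order generated by the current constraints. This includes the constraints of a node that is being inserted or deleted. For an access or a deletion, we also mark the requested node as accessed. The real list consists of the present nodes, in the order chosen by DET.

We reach the new order by transposing only neighboring pairs on which the old and new orders disagree. Both orders respect the constraints among the nodes already present, so these transpositions are feasible. Serving an access or a deletion before the rearrangement, as the list model requires, adds at most the number of transpositions performed by DET.

OPT's lists give a solution to the slot instance if we keep the absent slots at the end. This adds at most $N$ transpositions per update and at most $N^2$ at the start. The fees in the phase total $O(N^2)$. By Theorem 1.3, the phase costs us
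$$O(\log^{47}n)\,(\mathrm{OPT}_{\rm phase}+N^2).$$

It remains to show that the sum of $N^2$ over the phases is $O(\mathrm{OPT})$. Define the *size* of an update as the length of the list including the updated node. The sizes in a complete phase sum to $\Omega(N^2)$. The value of $N$ grows by at most a constant factor from one phase to the next. The first phase consists of the first request, so it is complete. Hence $\sum N^2$ is at most a constant times the total size of all updates.

Since the list starts empty, each deletion can be matched with a distinct earlier insertion of the same size. The total size is thus at most twice the insertion fees, which OPT also pays. ∎

**A constant ratio is impossible.** The lower bound reveals a hidden order in blocks of doubling size. Logarithmic lower bounds of a similar kind are known for linear arrangements [5, 7].

*Proof of Theorem 1.2.* Let $k$ be the largest power of two with $2k-1\le n$. Insert $k$ *base nodes* without constraints, and draw a hidden uniformly random order of them.

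In round $i=1,\dots,\log_2k$, divide the hidden order into consecutive blocks of size $2^{i-1}$. Pair the first block with the second, the third with the fourth, and so on. For each pair $(B,B')$, insert a node that must follow all of $B$ and precede all of $B'$. Issue these insertions in the order of the smallest identifier in $B\cup B'$.

OPT places the base nodes in the hidden order and each further node between its two blocks. All constraints agree with the resulting total order. OPT pays only the fees, which total $O(k^2)$.

Fix a deterministic online algorithm and condition on all requests before round $i$. The blocks of size $2^{i-1}$ are then known, but their order is uniformly random. Let $\pi$ and $\pi'$ be the algorithm's rankings of the base nodes before and after the round.

Pick a uniformly random pair $(B,B')$ of this round, and uniformly random $a\in B$ and $b\in B'$. Then $(a,b)$ is uniform among the ordered pairs of base nodes from different blocks. There are at least $k^2/2$ such pairs, and at most $k^2/4$ of them have $|\pi(a)-\pi(b)|\le k/8$. By symmetry,
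$$\mathbb E\,(\pi(a)-\pi(b))_+\ge k/32 .$$
Since $\pi'(a)<\pi'(b)$, the ranks of $a$ and $b$ change by at least $(\pi(a)-\pi(b))_+$ in total. It follows that $\mathbb E\sum_c|\pi(c)-\pi'(c)|\ge k^2/64$. One transposition contributes at most 2 to this sum.

Each round thus costs $\Omega(k^2)$ in expectation, and all rounds together cost $\Omega(k^2\log k)$. Finally, delete all nodes, at cost $O(k^2)$ to OPT, and repeat with fresh nodes. Repetition makes any additive constant negligible. Yao's principle gives the bound for randomized algorithms. ∎

## 5 Conclusions and Future Directions

Without transitivity, a list with insertions and deletions cannot be constant-competitive. A polylogarithmic ratio is nevertheless achievable, deterministically and in polynomial time.

The gap between $\log n$ and $\log^{47}n$ remains open, and most of our loss occurs in the rounding. Our lower bound relies on hiding the global order, so it does not apply when rule priorities are announced at insertion. The upper bound covers that case too, and a much simpler algorithm may exist for it.
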